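\documentclass{amsart}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath}

\def\N{\mathbb{N}}
\def\P{\mathbb{P}}
\def\cS{\mathcal{S}}
\def\diff{\mathop{}\mathopen{}\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title[Trunk reservation by comparison of thresholds]{Trunk reservation between two data centers:\\ a short proof by comparison of thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Two large data centers cooperate under trunk reservation: a request that finds the first center full is sent to the second one if more than $a$ servers are idle there. When the first center and the system as a whole are overloaded, the numbers of idle servers are described in the limit by an ergodic random walk in the quarter plane. Guillemin and Thompson showed, by solving Riemann--Hilbert problems, that its stationary probabilities $p(0,0),\ldots,p(0,a)$ are given by an explicit linear system and a normalizing condition. We give an elementary proof of their theorem, with the same coefficients and under the same assumptions. The idea is to let the threshold vary. The walk with threshold $0$ supplies the function that was previously constructed from a Riemann--Hilbert problem, and the system then follows by reading off Fourier sine coefficients. The walks with thresholds $0,\ldots,a$ show that the system has a unique solution once $p(0,0)$ is given, a point left implicit in the original proof.
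\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

In fog computing, requests are served by data centers (DCs) of limited capacity near the edge of the network. A saturated DC can pass requests to a neighbor, but the neighbor's own users then need protection. Trunk reservation provides it: a forwarded request is admitted only when the number of idle servers exceeds a threshold $a$.

Guillemin and Thompson \cite{GT} studied this policy for two large DCs, assuming that the first DC and the whole system are overloaded. They reduced the model to a random walk in the quarter plane whose jumps along the vertical axis change at height $a$. Their main result \cite[Theorem~1]{GT} is a linear system for the stationary probabilities of the states $(0,0),\ldots,(0,a)$, from which the blocking probabilities follow.

Their proof uses the method of Fayolle and Iasnogorodski \cite{FI}; see also \cite{FIM}. It describes the roots of the kernel as algebraic functions on cut planes and computes an index. It then solves a homogeneous Riemann--Hilbert problem, an inhomogeneous one and a Dirichlet problem, transforms the resulting contour integrals, and expands them in Chebyshev polynomials. The generating functions are evaluated outside the unit disk, which the general theory justifies by analytic continuation. Other treatments of walks with thresholds \cite{FKM,Dim} also combine a boundary value problem with a finite linear system. For coupled queues without a threshold, Boxma and Ivanovs \cite{BI} give a compact treatment by Wiener--Hopf factorization. We know of no other proof of the theorem of \cite{GT}.

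The proof below rests on three observations. First, balancing the flow across a line shows that the generating series already converge wherever they are needed. Analytic continuation and the study of branches thus disappear. Second, the auxiliary function $\phi_1$ of \cite{GT} need not be constructed, because it is an affine function of a generating function of the walk with threshold $0$. Every function in the proof is therefore known in advance to exist and to be regular, and it only remains to recover a power series from its imaginary part on a circle. Third, the coefficients of the system do not depend on $a$. Any solution therefore comes from a linear combination of the stationary distributions with thresholds $0,\ldots,a$, and this forces uniqueness, which is not proved in \cite{GT}. The only outside tools are Foster's criterion, convergence to equilibrium for Markov chains, and the mean value and minimum principles for harmonic functions.

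The functional equation and the explicit coefficients are those of \cite{GT}. The use of two circles on which the kernel has a real root goes back to \cite{FI}. Fricker, Guillemin, Robert and Thompson \cite[Section~4.1]{FGRT} noted that, without a threshold, a shifted generating function satisfies a homogeneous boundary condition. They solve that problem to find the generating function, whereas we use the observation in the opposite direction. Dividing by a function with the same argument on the boundary is a classical device \cite{Gakhov}. Linear relations between the stationary distributions of different policies appear, in another setting, in Ortner \cite{Ortner}. No result of these works is assumed in our proofs.

Section~\ref{model} defines the walk and checks its stability. Section~\ref{rw} derives the identity on which the proof rests. Section~\ref{gf} computes the generating functions and proves the main result, Theorem~\ref{main}. Section~\ref{block} records the blocking probabilities.

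\section{Model description}\label{model}

\subsection{Notation}

For $i=1,2$, let the positive numbers $\lambda_i$, $c_i$ and $\mu_i$ be the rescaled arrival rate, the rescaled capacity and the service rate of DC $i$. We write
\[
b_i=\mu_ic_i,\qquad r_i=\sqrt{\lambda_i/b_i},\qquad \lambda=\lambda_1+\lambda_2,\qquad b=b_1+b_2 .
\]
Fix an integer $a\ge0$. The limiting random walk of \cite{GT} is the continuous-time Markov chain on $\N^2$, where $\N=\{0,1,\ldots\}$, that jumps from $(n_1,n_2)$ by
\[
\begin{array}{llll}
(1,0)&\text{at rate } b_1,\qquad&(-1,0)&\text{at rate }\lambda_1\ind{n_1>0},\\[2pt]
(0,1)&\text{at rate } b_2,\qquad&(0,-1)&\text{at rate }\lambda_2\ind{n_2>0}+\lambda_1\ind{n_1=0,\,n_2>a}.
\end{array}
\]
Here $n_i$ counts the idle servers of DC $i$. The generator is denoted by $Q$.

\subsection{Stability}

As in \cite{GT}, we assume throughout that
\begin{equation}\label{stab}
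\lambda_1>b_1\quad\text{and}\quad\lambda>b .
\end{equation}
Thus $r_1>1$, while $r_2$ may be smaller than, equal to or larger than $1$.

\begin{lemma}\label{ergodic}
For every $a\ge0$, the walk has a stationary distribution $p$, which is positive at every state. Every absolutely summable solution $\nu$ of $\nu Q=0$ is a multiple of $p$.
\end{lemma}

\begin{proof}
The chain is irreducible with bounded rates and jumps. By Foster's criterion \cite[Chapter~8]{Robert}, it is positive recurrent if some $V\ge0$ satisfies $QV\le-1$ outside a finite set. The sum $\sigma=n_1+n_2$ has drift $b-\lambda+\lambda_2\ind{n_2=0}+\lambda_1\ind{n_1=0,\,n_2\le a}$, so
\[
Q(\sigma^2)\le-2(\lambda-b)\sigma+2\lambda_2n_1+O(1),\qquad Q(n_1^2)\le-2(\lambda_1-b_1)n_1+O(1).
\]
Hence $V=\sigma^2+\lambda_2n_1^2/(\lambda_1-b_1)$ is suitable. Finally, $\nu=\nu e^{\tau Q}$ tends to $(\sum\nu)\,p$ as $\tau\to\infty$, by convergence to equilibrium and dominated convergence.
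\end{proof}

When several thresholds are compared, a superscript $[m]$ refers to the walk with threshold $m$ and the same $\lambda_i$, $b_i$.

\section{Analysis of the limiting random walk}\label{rw}

\subsection{Functional equation}

Let $P(x,y)=\sum p(n_1,n_2)x^{n_1}y^{n_2}$ and
\[
P_1(x)=P(x,0),\qquad P_2(y)=P(0,y),\qquad P_2^-(y)=\sum_{k=0}^ap(0,k)y^k .
\]
The kernel is the polynomial
\[
K(x,y)=xy\left(b_1x+\frac{\lambda_1}{x}+b_2y+\frac{\lambda_2}{y}-\lambda-b\right).
\]
For the function $g(n_1,n_2)=x^{n_1}y^{n_2}$, the rates give
\[
xy\,Qg=\Big(K-\lambda_2x(1-y)\ind{n_2=0}-\lambda_1(y-x)\ind{n_1=0}-\lambda_1x(1-y)\ind{n_1=0,\,n_2\le a}\Big)g .
\]
Therefore $pQ=0$ is equivalent to the identity of power series
\begin{equation}\label{func}
K(x,y)P(x,y)=x(1-y)\big(\lambda_2P_1(x)+\lambda_1P_2^-(y)\big)+\lambda_1(y-x)P_2(y),
\end{equation}
and the same equivalence holds for any signed measure in place of $p$. Note that
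\begin{equation}\label{diag}
K(x,x)=x(1-x)(\lambda-bx).
\end{equation}
Taking $y=x$ in \eqref{func}, dividing by $x(1-x)$ and letting $x\uparrow1$, we get the normalizing condition
\begin{equation}\label{norm}
\lambda_1P_2^-(1)+\lambda_2P_1(1)=\lambda-b .
\end{equation}

\begin{lemma}\label{conv}
The series $P(x,y)$ converges absolutely, and \eqref{func} holds, on each of the sets $\{|x|<r_1^2,\ |y|\le1\}$ and $\{|x|\le1,\ |y|\le r_2\}$.
\end{lemma}

\begin{proof}
In equilibrium, the flows into and out of $\{n_i\le k\}$ are equal. This gives $\lambda_i\P(n_i=k+1)\le b_i\P(n_i=k)$, and hence $\P(n_i=k)\le r_i^{-2k}$. This bound settles the first set, and the second one when $r_2>1$. When $r_2\le1$, the second set lies in the closed unit bidisk.
\end{proof}

\subsection{Zero pairs of the kernel}

For real $t$ and $\theta$, let $y(t)$ and $x(\theta)$ be the smaller roots of
\[
b_2y^2-(\lambda+b-2b_1r_1\cos t)\,y+\lambda_2
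\quad\text{and}\quad
b_1x^2-(\lambda+b-2b_2r_2\cos\theta)\,x+\lambda_1 .
\]
These quadratics are positive at $0$, and their values at $1$ are $-b_1|1-r_1e^{it}|^2$ and $-b_2|1-r_2e^{i\theta}|^2$. Hence $0<y(t)<1$ and $0<x(\theta)\le1$, with $x(\theta)=1$ only if $r_2e^{i\theta}=1$. Also $y(t)<r_2$, since the product of the two roots is $r_2^2$. By definition,
\begin{align}
K(x,y(t))&=b_1\,y(t)\,(x^2-2xr_1\cos t+r_1^2),\label{K1}\\
K(x(\theta),y)&=b_2\,x(\theta)\,(y^2-2yr_2\cos\theta+r_2^2).\label{K2}
\end{align}
Differentiating $b_2y+\lambda_2/y=\lambda+b-2b_1r_1\cos t$ gives
\begin{equation}\label{dy}
(\lambda_2-b_2y^2)\,y^{-2}\diff y=-2b_1r_1\sin t\diff t .
\end{equation}
So $y(t)$ decreases on $[0,\pi]$ from $y_2:=y(0)$ to $y_1:=y(\pi)$.

By \eqref{K1} and \eqref{K2}, the kernel vanishes at the pairs $(r_1e^{it},y(t))$ with $t$ real, and at the pairs $(x(\theta),r_2e^{i\theta})$ with $0<\theta<\pi$. Lemma~\ref{conv} covers all of them. At each such pair $(x,y)$ we therefore have
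\begin{equation}\label{key}
\lambda_2P_1(x)+\lambda_1P_2^-(y)=\lambda_1\,\frac{1-y/x}{1-y}\,P_2(y).
\end{equation}

\section{Computation of the generating functions}\label{gf}

Suppose that $f(z)=\sum f_mz^m$ has real coefficients and converges absolutely for $|z|=r$. Then $\Im f(re^{is})=\sum f_mr^m\sin(ms)$, so
\begin{equation}\label{sine}
f_mr^m=\frac2\pi\int_0^\pi\Im f(re^{is})\,\sin(ms)\diff s,\qquad m\ge1 .
\end{equation}
For $P_2$ this is all we need. For $P_1$ we use its summed form, namely the classical formulas of Schwarz and Hilbert written in the variable $y=y(s)$. For a function $v$ on $(y_1,y_2)$, put
\[
\cS[v](x)=\frac x\pi\int_{y_1}^{y_2}\frac{(\lambda_2-b_2y^2)\,v(y)}{y\,K(x,y)}\diff y ,
\]
the integral being a principal value when $|x|=r_1$.

\begin{lemma}\label{schwarz}
Let $f$ be analytic near the disk $|x|\le r_1$, with real Taylor coefficients, and suppose that $\Im f(r_1e^{is})=v(y(s))$ for $0<s<\pi$. Then $f(0)+\cS[v](x)$ equals $f(x)$ if $|x|<r_1$, and equals $\Re f(x)$ if $x=r_1e^{it}$ with $0<t<\pi$.
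\end{lemma}

\begin{proof}
Write $h(s)=\Im f(r_1e^{is})$. The substitution $y=y(s)$ is smooth with nonzero derivative on $(0,\pi)$, so it preserves principal values. By \eqref{K1} and \eqref{dy},
\begin{equation}\label{Sangle}
\cS[v](x)=\frac2\pi\int_0^\pi\frac{xr_1\sin s}{x^2-2xr_1\cos s+r_1^2}\,h(s)\diff s .
\end{equation}
For $|x|<r_1$ the fraction is $\sum_{m\ge1}(x/r_1)^m\sin(ms)$, and \eqref{sine} gives the first claim.

For $x=r_1e^{it}$, apply the mean value property on $|z|=r_1$ to the real part of the analytic function $(f(z)-f(x))(z+x)/(z-x)$. This gives
\[
\Re f(x)-f(0)=\frac1{2\pi}\int_{-\pi}^{\pi}\big(h(s)-h(t)\big)\cot\frac{s-t}2\diff s
=\frac1\pi\,\mathrm{p.v.}\!\int_0^\pi\frac{h(s)\sin s}{\cos t-\cos s}\diff s ,
\]
because the cotangent has principal value zero over a period and $h$ is odd. The last expression is \eqref{Sangle}.
\end{proof}

\subsection{Function $P_1(x)$}

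Let $q(y)=b_2y^2-(\lambda+b)y+\lambda_2$ and $\Delta_1(y)=q(y)^2-4b_1\lambda_1y^2$. The two smallest zeros of $\Delta_1$ are $y_1$ and $y_2$. For $y_1<y<y_2$ and $|x|<r_1$, define as in \cite{GT}
\begin{gather*}
\Theta_1(y)=\arctan\frac{\sqrt{-\Delta_1(y)}}{q(y)+2\lambda_1},\qquad
\phi_1(x)=\exp\big(\cS[\Theta_1](x)\big),\\
\Phi_1(y)=\frac1\pi\,\mathrm{p.v.}\!\int_{y_1}^{y_2}\frac{y(\lambda_2-b_2\xi^2)\Theta_1(\xi)}{\xi(b_2y\xi-\lambda_2)}\frac{\diff\xi}{\xi-y},
\end{gather*}
and put $w(y)=e^{-\Phi_1(y)}\sin\Theta_1(y)$. These functions describe the walk with threshold~$0$.

\begin{lemma}\label{zero}
The function
\[
\phi(x)=\frac{\lambda_2P_1^{[0]}(x)+\lambda_1p^{[0]}(0,0)}{\lambda\,p^{[0]}(0,0)}
\]
is analytic and has no zero near the disk $|x|\le r_1$. It equals $\phi_1(x)$ for $|x|<r_1$, and
$\phi(r_1e^{it})=\exp\big(\Phi_1(y(t))+i\Theta_1(y(t))\big)$ for $0<t<\pi$.
\end{lemma}

\begin{proof}
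By Lemma~\ref{conv}, $\phi$ is analytic for $|x|<r_1^2$, and $\phi(0)=1$. Let $x=r_1e^{it}$ and $y=y(t)\in(0,1)$. Identity \eqref{key} with $a=0$ says that $\phi(x)$ is a positive multiple of $1-y/x$. Since $|y/x|<1$, we get $\Re\phi>0$ on the circle, and hence on the closed disk by the minimum principle. So the principal logarithm $\log\phi$ is analytic near this disk, has real coefficients, and vanishes at $0$.

Now let $0<t<\pi$. From $q(y)=-2b_1r_1y\cos t$ we get $\sqrt{-\Delta_1(y)}=2b_1r_1y\sin t$ and
\[
\Theta_1(y)=\arctan\frac{y\sin t}{r_1-y\cos t}=\arg(1-y/x)=\Im\log\phi(x).
\]
Lemma~\ref{schwarz} gives $\phi=\phi_1$ in the open disk, and $\log|\phi(x)|=\cS[\Theta_1](x)$. The last quantity is $\Phi_1(y)$, because $K(x,\cdot)$ has roots $y$ and $r_2^2/y$, so that $K(x,\xi)=x(\xi-y)(b_2y\xi-\lambda_2)/y$.
\end{proof}

\begin{proposition}\label{propP1}
For every $a\ge0$ and $|x|<r_1$,
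\begin{equation}\label{P1}
P_1(x)=\phi_1(x)\left(p(0,0)+\frac{\lambda_1}{\lambda_2}\,\cS[wP_2^-](x)\right).
\end{equation}
\end{proposition}

\begin{proof}
Let $x=r_1e^{it}$ and $y=y(t)$ with $0<t<\pi$. By \eqref{key} for the thresholds $a$ and $0$, both $\lambda_2P_1(x)+\lambda_1P_2^-(y)$ and $\phi(x)$ are positive multiples of $1-y/x$. Their quotient is real, that is,
\[
\lambda_2\,\Im\frac{P_1(x)}{\phi(x)}=-\lambda_1P_2^-(y)\,\Im\frac1{\phi(x)}=\lambda_1P_2^-(y)\,w(y).
\]
Apply Lemma~\ref{schwarz} to $P_1/\phi$.
\end{proof}

\subsection{Function $P_2(y)$}

For $k\ge0$ and $0<\theta<\pi$, let
\[
j_k(\theta)=\frac{(r_2^2+x(\theta))\sin(k\theta)-x(\theta)r_2\sin((k+1)\theta)-r_2\sin((k-1)\theta)}{(1-x(\theta))(\lambda-b\,x(\theta))}.
\]

\begin{proposition}\label{propP2}
Each $j_k$ is bounded. For every $a\ge0$ and $0<\theta<\pi$,
\begin{equation}\label{P2}
\Im P_2(r_2e^{i\theta})=b_2\,x(\theta)\left(\frac{\lambda_2}{\lambda_1}\,\frac{r_2\sin\theta}{\lambda-b\,x(\theta)}\,P_1(x(\theta))+\sum_{k=0}^ar_2^k\,j_k(\theta)\,p(0,k)\right).
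\end{equation}
\end{proposition}

\begin{proof}
Let $x=x(\theta)$ and $z=r_2e^{i\theta}$. Identity \eqref{key} reads
\[
P_2(z)=x\,\frac{z-1}{z-x}\left(\frac{\lambda_2}{\lambda_1}P_1(x)+\sum_{k=0}^ap(0,k)z^k\right).
\]
By \eqref{K2} and \eqref{diag}, $b_2|z-x|^2=(1-x)(\lambda-bx)$. Since $(z-1)(\bar z-x)=r_2^2+x-xz-\bar z$, it follows that
\[
\Im\left(z^k\,\frac{z-1}{z-x}\right)=b_2r_2^k\,j_k(\theta).
\]
As $P_1(x)$ is real and $j_0(\theta)=r_2\sin\theta/(\lambda-bx)$, this proves \eqref{P2}. If $r_2\ne1$, the denominator of $j_k$ is bounded away from $0$. If $r_2=1$, then $|z-1|\le|z-x|+1-x\le2|z-x|$, and the last display bounds $j_k$.
\end{proof}

\subsection{Determination of the polynomial $P_2^-(y)$}

For $n,k\ge0$, the coefficients of \cite{GT} are $\beta_n$ and $\alpha_{n,k}=\alpha^{(1)}_{n,k}+\alpha^{(2)}_{n,k}$, where
\begin{align*}
\beta_n&=\frac{2b_2\lambda_2}{\lambda_1\pi}\int_0^\pi\frac{x(\theta)\phi_1(x(\theta))}{\lambda-b\,x(\theta)}\sin((n+1)\theta)\sin\theta\diff\theta,\\
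\alpha^{(1)}_{n,k}&=\frac{2b_2}{\pi^2}\int_0^\pi\frac{x(\theta)\phi_1(x(\theta))}{\lambda-b\,x(\theta)}J_k(\theta)\sin((n+1)\theta)\sin\theta\diff\theta,\\
\alpha^{(2)}_{n,k}&=\frac{2b_2r_2^{k-1}}{\pi}\int_0^\pi x(\theta)j_k(\theta)\sin((n+1)\theta)\diff\theta,\\
J_k(\theta)&=\int_{y_1}^{y_2}\frac{(\lambda_2-b_2y^2)\,y^{k-1}\,w(y)}{b_2y^2-2y\sqrt{b_2\lambda_2}\cos\theta+\lambda_2}\diff y .
\end{align*}
None of them depends on $a$.

\begin{theorem}\label{main}
Assume \eqref{stab} and let $a\ge0$.
\begin{enumerate}
\item[(i)] For every $n\ge0$,
\begin{equation}\label{linsys}
r_2^n\,p(0,n+1)=\beta_n\,p(0,0)+\sum_{k=0}^a\alpha_{n,k}\,p(0,k).
\end{equation}
\item[(ii)] The first $a$ of these equations determine $p(0,1),\ldots,p(0,a)$ in terms of $p(0,0)$. More precisely, the only solution with $u_0=1$ of
\begin{equation}\label{usys}
r_2^n\,u_{n+1}=\beta_n\,u_0+\sum_{k=0}^a\alpha_{n,k}\,u_k,\qquad n=0,\ldots,a-1,
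\end{equation}
is $u_k=p(0,k)/p(0,0)$.
\item[(iii)] The normalizing condition \eqref{norm} determines $p(0,0)$. With $U(y)=\sum_{k=0}^au_ky^k$,
\begin{equation}\label{p00}
p(0,0)=\frac{\lambda-b}{\lambda_1U(1)+\phi_1(1)\big(\lambda_2+\lambda_1\cS[wU](1)\big)} .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{conv} and \eqref{sine},
\[
r_2^n\,p(0,n+1)=\frac2{\pi r_2}\int_0^\pi\Im P_2(r_2e^{i\theta})\sin((n+1)\theta)\diff\theta .
\]
Insert \eqref{P2}. Its sum over $k$ contributes $\sum_k\alpha^{(2)}_{n,k}p(0,k)$. Since $x(\theta)\le1<r_1$, Equations \eqref{P1} and \eqref{K2} give
\[
P_1(x(\theta))=\phi_1(x(\theta))\left(p(0,0)+\frac{\lambda_1}{\lambda_2\pi}\sum_{k=0}^aJ_k(\theta)\,p(0,k)\right).
\]
So the other term of \eqref{P2} contributes $\beta_np(0,0)+\sum_k\alpha^{(1)}_{n,k}p(0,k)$.

(ii) By (i), the ratios $p(0,k)/p(0,0)$ solve \eqref{usys}. Let $(u_k)$ be any solution with $u_0=1$, and let $U(y)=\sum_{k=0}^au_ky^k$. The polynomial $G_m(y)=\sum_{k=0}^mp^{[m]}(0,k)y^k$ has degree exactly $m$, by Lemma~\ref{ergodic}. We can therefore write $U=\sum_{m=0}^a\gamma_mG_m$. Put
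\[
\nu=\sum_{m=0}^a\gamma_m\,p^{[m]} .
\]
Then $\nu(0,0)=U(0)=u_0$. Adding the relations \eqref{linsys} for the thresholds $m=0,\ldots,a$ with weights $\gamma_m$, we get
\[
r_2^n\,\nu(0,n+1)=\beta_nu_0+\sum_{k=0}^a\alpha_{n,k}u_k=r_2^n\,u_{n+1},\qquad 0\le n<a .
\]
Hence $U(y)=\sum_{k=0}^a\nu(0,k)y^k$. Adding the equations \eqref{func} with the same weights shows that the generating function of $\nu$ satisfies \eqref{func} with $U$ in place of $P_2^-$. By the identity just obtained for $U$, this is the functional equation of $\nu$ for the threshold $a$. So $\nu Q=0$, and $\nu$ is a multiple of $p$ by Lemma~\ref{ergodic}. Thus $u_k=\nu(0,k)=p(0,k)/p(0,0)$.

(iii) Substitute $P_2^-=p(0,0)U$ and \eqref{P1} at $x=1$ into \eqref{norm}. The product of $p(0,0)$ and the denominator in \eqref{p00} is then $\lambda-b>0$.
\end{proof}

\section{Blocking probabilities}\label{block}

Once \eqref{usys} is solved, \eqref{p00} gives $P_2^-=p(0,0)U$. Then \eqref{P1} gives $P_1$, and the equations \eqref{linsys} with $n\ge a$ give the remaining coefficients of $P_2$. Taken for all $n$, these equations are the Taylor expansion of the integral formula for $P_2$ in \cite[Equation~(15)]{GT}. Finally, \eqref{func} gives the whole stationary distribution.

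A request addressed to DC 1 is lost when $n_1=0$ and $n_2\le a$, and a request addressed to DC 2 is lost when $n_2=0$. Under \eqref{stab}, the blocking probabilities of the limiting model are therefore
\[
B_1=p(0,0)\,U(1),\qquad B_2=\frac{\lambda-b-\lambda_1B_1}{\lambda_2}.
\]
For $a=0$, Lemma~\ref{zero} and \eqref{norm} reduce the first formula to $B_1=(\lambda-b)/(\lambda\phi_1(1))$, whatever the sign of $\lambda_2-b_2$.

\begin{thebibliography}{10}

\bibitem{BI}
O.~Boxma and J.~Ivanovs.
Two coupled L\'evy queues with independent input.
\emph{Stochastic Systems}, 3(2):574--590, 2013.

\bibitem{Dim}
I.~Dimitriou.
On the analysis of partially homogeneous nearest-neighbour random walks in the quarter plane.
arXiv:1807.09614, 2018.

\bibitem{FI}
G.~Fayolle and R.~Iasnogorodski.
Two coupled processors: the reduction to a Riemann--Hilbert problem.
\emph{Z. Wahrsch. Verw. Gebiete}, 47:325--351, 1979.

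\bibitem{FIM}
G.~Fayolle, R.~Iasnogorodski, and V.~Malyshev.
\emph{Random Walks in the Quarter-Plane}.
Springer, 1999.

\bibitem{FKM}
G.~Fayolle, P.~J.~B. King, and I.~Mitrani.
The solution of certain two-dimensional Markov models.
\emph{Adv. in Appl. Probab.}, 14:295--308, 1982.

\bibitem{FGRT}
C.~Fricker, F.~Guillemin, Ph.~Robert, and G.~Thompson.
Analysis of an offloading scheme for data centers in the framework of fog computing.
arXiv:1507.05746, 2015.

\bibitem{Gakhov}
F.~D. Gakhov.
\emph{Boundary Value Problems}.
Pergamon Press, 1966.

\bibitem{GT}
F.~Guillemin and G.~Thompson.
Analysis of a trunk reservation policy in the framework of fog computing.
arXiv:1604.03823, 2016.

\bibitem{Ortner}
R.~Ortner.
A short note on stationary distributions of unichain Markov decision processes.
arXiv:math/0604452, 2006.

\bibitem{Robert}
Ph.~Robert.
\emph{Stochastic Networks and Queues}.
Springer, 2003.

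\end{thebibliography}

\end{document}
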